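# THE JACOBI CONDITION ALONG ALMOST EVERY EXTREMAL FOR PROBLEMS OF BOLZA WITH HÖLDER DIFFERENTIABLE HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeidan's sufficiency theorem for the generalized problem of Bolza requires a Hamiltonian $H$ with Lipschitz gradient. We prove a more general theorem, in which $H_{xx}$ need exist only after integration along the extremal. We then show that this hypothesis holds along almost every extremal, provided that the Lagrangian is lower semicontinuous in the velocity, $H_{pp}$ is positive definite and Lipschitz, and $H_x$, $H_{px}$ are continuous and $\alpha$-Hölder in $x\in\mathbf R^n$ with $\alpha>\max\{\frac12,\frac{n-1}{n+1}\}$. Along these extremals a Riccati inequality, the absence of conjugate points, and strong local minimality with quadratic growth are equivalent. For $\alpha=\frac12$ we construct a problem in which almost every extremal fails to minimize on every interval. The exponent is therefore sharp for $n\le3$.

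*Key words and phrases.* Sufficient conditions, generalized problem of Bolza, Riccati inequality, conjugate points, Hölder regularity, velocity averaging.

## 1. Introduction

We study the problem

$$\text{(P)}\qquad \text{minimize } J(x)=\int_a^b L(t,x(t),\dot x(t))\,dt$$

over absolutely continuous $x:[a,b]\to\mathbf R^n$ with prescribed endpoints. The function $L$ takes values in $\mathbf R\cup\{+\infty\}$, and its Hamiltonian is

$$H(t,x,p)=\sup\{\langle p,v\rangle-L(t,x,v):v\in\mathbf R^n\}.$$

Zeidan [14, Theorem 1] considered Hamiltonians of class $C^{1+}$, that is, with gradient locally Lipschitz in $(x,p)$. She proved that an extremal satisfying the Weierstrass condition is a strong local minimum if one matrix function satisfies a Riccati inequality for all generalized Hessians of $H$ along it. Quadratic solutions of the Hamilton–Jacobi inequality later gave criteria with fewer derivatives [15, 6]. There are also second order theories for broken, bang-bang and piecewise regular extremals of problems with smooth or piecewise smooth data; see [2, 1].

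Consider, however, $L=\frac12|v|^2-V(t,x)$ with $V$ only of class $C^{1,\alpha}$, $\alpha<1$. A quadratic verification function with absolutely continuous coefficients can exist only if $V(t,\cdot)$ is touched from above by a paraboloid at almost every point of the extremal. A function of class $C^{1,\alpha}$ need not have this property. Jacobi's theory itself can fail in this class. For every $\alpha<1$, an example of Hartman and Wintner [9] gives a $C^{1,\alpha}$ metric whose geodesics are uniquely determined by their initial data, although one of them minimizes between no two of its points. For such reasons $C^{1,1}$ is regarded as the limit of the classical theory [12].

This paper shows that Jacobi's theory extends below $C^{1,1}$ along almost every extremal. Theorem 1 contains Zeidan's theorem and replaces $H_{xx}\,dt$ by the differential of a continuous matrix function, possibly of unbounded variation. Theorem 2, the principal result, concerns Hamiltonians for which $H_{pp}$ is positive definite and Lipschitz, while $H$ and $H_p$ are of class $C^{1,\alpha}$ in $x$ with

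$$\alpha>\alpha_n:=\max\Big\{\frac12,\ \frac{n-1}{n+1}\Big\}.$$

For $L$ lower semicontinuous in $v$, it shows that Theorem 1 applies along almost every extremal, and that its criterion is then also necessary for quadratic growth. Theorem 3 shows that this fails for $\alpha=\frac12$. The exponent is thus optimal for $n\le3$. We do not determine the optimal exponent for $n\ge4$.

Several ideas come from other subjects. Measures on trajectories with bounded marginals are used as in Ambrosio [3]. Replacing a singular coefficient by its primitive is familiar in Sturm–Liouville theory [13], and integrating a rough field along translates of a curve is the method of Catellier and Gubinelli [4]. The gain of half a derivative is that of velocity averaging [8], and our Lemma 1 adapts the positive commutator of Jabin, Lin and Tadmor [11]. Averaging along trajectories was used by Champagnat and Jabin [5] to construct Newtonian flows for forces in $H^{3/4}\cap L^\infty$. It also produces the threshold $\frac12$ for the random velocity fields of [7].

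Those results on flows compare trajectories with other trajectories. Minimality requires comparison with every nearby arc, outside one null set of extremals that does not depend on the arc. This is achieved in Lemma 5, which is where the dimension enters.

## 2. Discussion of the problem and main results

An *arc* is an absolutely continuous function on $[a,b]$, and $\|\cdot\|$ is the supremum norm. We assume that $L$ is measurable for the product of the Lebesgue sets in $t$ and the Borel sets in $(x,v)$. An arc $\hat x$ is a *strong local minimum* if $J(\hat x+y)\ge J(\hat x)$ for all arcs $y$ with $y(a)=y(b)=0$ and $\|y\|$ small. It is a *weak local minimum* if this holds when the essential supremum of $|\dot y|$ is also small.

We write $N[u]=\langle Nu,u\rangle$. Growth is measured by

$$\omega(y)=\|y\|^2+\int_a^b\min\{|\dot y|^2,|\dot y|\}\,dt .$$

For a continuous symmetric matrix function $M$ and an arc $y$, put

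$$\int_s^t dM[y]=M(t)[y(t)]-M(s)[y(s)]-2\int_s^t\langle My,\dot y\rangle\,d\sigma .$$

Given arcs $\hat x,\hat p$, define

$$E(t,y,q)=H(t,\hat x+y,\hat p+q)-H(t,\hat x,\hat p)+\langle\dot{\hat p},y\rangle-\langle\dot{\hat x},q\rangle .$$

We use two hypotheses. The first is the Weierstrass condition.

**(H₁)** $L(t,\hat x,\dot{\hat x})$ is integrable, and $L(t,\hat x,\dot{\hat x})+H(t,\hat x,\hat p)=\langle\hat p,\dot{\hat x}\rangle$ a.e.

**(H₂)** There are a bounded Borel function $R(t,y)$ defined for small $|y|$, a continuous symmetric matrix function $M$, and nonempty uniformly bounded sets $\mathcal N(t)$ of symmetric $2n\times2n$ matrices with the following properties. Uniformly for $t$ outside a null set,

$$E(t,y,q)\le R(t,y)+\tfrac12\sup_{N\in\mathcal N(t)}N[(y,q)]+o(|y|^2+|q|^2).\tag{2.1}$$

For arcs $y$ with $\|y\|\to0$,

$$\sup_{s\le t}\Big|\int_s^tR(\sigma,y(\sigma))\,d\sigma-\frac12\int_s^t dM[y]\Big|=o(\omega(y)).\tag{2.2}$$

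No pointwise quadratic bound is imposed on $R$.

**THEOREM 1.** *Assume* (H₁), (H₂) *and*

(c) *there are $\kappa>0$ and a symmetric matrix function $Q$, with $Q-M$ Lipschitz, such that for almost all $t$ and all $\begin{pmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{pmatrix}\in\mathcal N(t)$,*

$$\frac d{dt}(Q-M)-QN_{22}Q+QN_{21}+N_{12}Q-N_{11}\ge\kappa I .\tag{2.3}$$

*Then there are $c,\delta>0$ such that every arc $y$ with $\|y\|<\delta$ satisfies*

$$J(\hat x+y)-J(\hat x)\ge\Big[\langle\hat p,y\rangle-\tfrac12Q[y]\Big]_a^b+c\,\omega(y).\tag{2.4}$$

*In particular, $\hat x$ is a strict strong local minimum.*

**REMARK.** This contains [14, Theorem 1]. Under the hypotheses of that theorem take $R=0$ and $M=0$, and let $\mathcal N(t)$ be the union of the generalized Hessians of $H(t,\cdot)$ over a small ball about $(\hat x(t),\hat p(t))$. Taylor's formula for $C^{1,1}$ functions [10] gives (2.1). By upper semicontinuity and compactness of $[a,b]$, if the radius is small then the sets $\mathcal N(t)$ are uniformly bounded and the strict inequality of [14] implies (2.3). Adding the endpoint inequality [14, (6.1)] to (2.4) also gives [14, Theorem 2], on general boundary conditions.

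We next give a hypothesis on the data alone. Let $\Omega$ be relatively open in $[a,b]\times\mathbf R^{2n}$, and let $0<\alpha<1$.

**(H₃)** $L(t,x,\cdot)$ is lower semicontinuous. On $\Omega$ the functions $H,H_x,H_p,H_{px},H_{pp}$ exist and are finite and continuous. The matrix $H_{pp}$ is positive definite and locally Lipschitz in $(t,x,p)$. The functions $H_x$ and $H_{px}$ are locally $\alpha$-Hölder in $x$, locally uniformly in $(t,p)$.

An *extremal* is a solution $z=(x,p)$ of $\dot x=H_p$, $\dot p=-H_x$ on $[a,b]$ with graph in $\Omega$.

**DEFINITION.** An *incompressible family* is a finite Borel measure $\eta$ on $C([a,b];\mathbf R^{2n})$, concentrated on extremals, whose images under the maps $z\mapsto z(t)$ are all bounded by one multiple of Lebesgue measure. A property holds for *almost every extremal* if it holds $\eta$-almost everywhere for every incompressible family $\eta$.

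**REMARK.** For smooth $H$ this is the usual notion, by Liouville's theorem. It is not vacuous under (H₃). Suppose, for instance, that $\Omega$ is the whole space and $|H_z|\le C(1+|z|)$. Mollify $H$ in $z$ and transport Lebesgue measure on a ball by the resulting flows. The measures on trajectories so obtained are tight, by the Arzelà–Ascoli theorem. Any weak limit is an incompressible family with the same initial distribution. Hence a property of almost every extremal holds for some extremal issuing from Lebesgue-almost every initial point. For general $\Omega$ the same argument applies on short intervals.

Along an extremal write $\beta(t)=H_{px}$ and $\gamma(t)=H_{pp}$. Given $M$, the *Jacobi system* is

$$\dot y=\beta y+\gamma(w-My),\qquad \dot w=M\dot y-\beta^T(w-My).\tag{2.5}$$

It is a linear Hamiltonian system with continuous coefficients. A point $t_0>a$ is *conjugate* to $a$ if some nonzero solution has $y(a)=y(t_0)=0$.

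**THEOREM 2.** *Assume* (H₃) *with $\alpha>\alpha_n$. Then almost every extremal $(\hat x,\hat p)$ has the following properties.*

(A) *Hypotheses* (H₁) *and* (H₂) *hold with*

$$R(t,y)=E(t,y,0),\qquad \mathcal N(t)=\left\{\begin{pmatrix}0&\beta^T\\ \beta&\gamma\end{pmatrix}\right\},\tag{2.6}$$

*and with a continuous symmetric $M$ such that $M(a)=0$.*

(B) *The following are equivalent:*

(i) *condition* (c) *holds;*

(ii) *no point of $(a,b]$ is conjugate to $a$;*

(iii) *there are $c,\delta>0$ such that $J(\hat x+y)\ge J(\hat x)+c\,\omega(y)$ for all arcs $y$ with $y(a)=y(b)=0$ and $\|y\|<\delta$.*

(C) *If a point of $(a,b)$ is conjugate to $a$, then $\hat x$ is not a weak local minimum.*

(D) *The restriction of $\hat x$ to any sufficiently short interval is a strict strong local minimum.*

**REMARK.** Taking $y$ constant in (2.2) gives

$$\int_a^tE(\sigma,y,0)\,d\sigma=\tfrac12M(t)[y]+o(|y|^2).$$

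Thus $M$ is determined by $H$ and the extremal. If $H$ is $C^2$, then $M(t)=\int_a^tH_{xx}\,d\sigma$, and (2.5) is the classical Jacobi system for $(y,w-My)$.

**THEOREM 3.** *For every $n$ there is a bounded function $V$ on $[0,1]\times\mathbf R^n$, with bounded and $\frac12$-Hölder first derivatives, having the following property. For $L=\frac12|v|^2-V(t,x)$, almost every extremal fails to be a weak local minimum on every nondegenerate subinterval of $[0,1]$.*

The three theorems are proved in §§5, 6 and 8.

## 3. The Riccati inequality and the Jacobi condition

In this section $M,\beta,\gamma$ are continuous, $M$ and $\gamma$ are symmetric, $\gamma>0$, and $\mathcal N$ is given by (2.6). For $y\in W_0^{1,2}$ put

$$J_2(y)=\int_a^b\big(\gamma^{-1}[\dot y-\beta y]+2\langle My,\dot y\rangle\big)\,dt .$$

The Euler system of $J_2$ is (2.5). The next result is classical Jacobi theory for this form, and we include the short proof.

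**PROPOSITION 1.** *Conditions* (i) *and* (ii) *of Theorem 2 are each equivalent to the positivity of $J_2$ on $W^{1,2}_0\setminus\{0\}$. If a point of $(a,b)$ is conjugate to $a$, then $J_2$ takes a negative value.*

**PROOF.** If $Q$ is symmetric and $Q-M$ is Lipschitz, set

$$\mathcal R(Q)=\frac d{dt}(Q-M)-Q\gamma Q+Q\beta+\beta^TQ.$$

Integration by parts gives

$$J_2(y)=\int_a^b\big(\gamma^{-1}[\dot y-\beta y+\gamma Qy]+\mathcal R(Q)[y]\big)\,dt .$$

Hence (i) implies positivity.

Let $t_0$ be conjugate to $a$, and extend the corresponding $y|_{[a,t_0]}$ by zero. This arc is nonzero and $J_2(y)=[\langle w,y\rangle]_a^{t_0}=0$. Hence positivity implies (ii). If $t_0<b$ and $J_2\ge0$, the extended arc minimizes $J_2$, so it is the first component of a solution of (2.5) on $[a,b]$. That solution vanishes on $[t_0,b]$ and hence everywhere, a contradiction. This proves the last assertion.

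Assume (ii). Let $(Y,W)$ be the matrix solution of (2.5) with $Y(a)=\varepsilon I$ and $W(a)=I$. Then $Y^TW$ is symmetric. Near $a$ the symmetric matrix $Z=YW^{-1}$ satisfies $\dot Z=\gamma+O(|Z|)$. It is therefore positive definite on an interval $[a,a']$ independent of small $\varepsilon>0$. On $[a',b]$ the matrix $Y$ is invertible for $\varepsilon=0$ by (ii), and hence for small $\varepsilon$.

Thus $Q=M-WY^{-1}$ is defined and symmetric on $[a,b]$, and differentiation gives $\mathcal R(Q)=0$. This is an ordinary differential equation for $Q-M$ with continuous coefficients. By continuous dependence, $\mathcal R(Q)=\kappa I$ has a symmetric solution on $[a,b]$ for small $\kappa>0$. Q.E.D.

## 4. An averaging lemma for families of curves

The following lemma involves no differential equation. It requires only that the relative velocity of two curves change little while they stay close.

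Let $(Z,\eta)$ be a finite measure space. Let $x(t,z)$ be jointly measurable and $C^1$ in $t\in[a,b]$, and put $v=\partial_tx$. For $z,\tilde z\in Z$ write $\Delta x=x(\cdot,\tilde z)-x(\cdot,z)$, and similarly $\Delta v$. Fix $0<r\le1$, $\rho\ge r$ and a measurable $\tau:Z\to[a,b]$.

**LEMMA 1.** *Assume:*

(1) *for every $t$, the image of $\eta$ under $(x(t,\cdot),v(t,\cdot))$ is at most $C_0$ times Lebesgue measure;*

(2) *for all $z,\tilde z$, the oscillation of $\Delta v$ is at most $\rho$ on every subinterval of $[a,\min\{\tau(z),\tau(\tilde z)\}]$ on which $|\Delta x|\le r$.*

*Let $g(t,x,v)$ be real, bounded and Borel, with*

$$\|g\|_*^2=\iiint(|g|^2+|\nabla_vg|^2)\,dt\,dx\,dv<\infty,$$

*and suppose that its Fourier transform in $x$ is supported in $\frac14\le r|\xi|\le4$. Put*

$$g^*(z)=\sup_{a\le s\le t\le\tau(z)}\Big|\int_s^tg(\sigma,x(\sigma,z),v(\sigma,z))\,d\sigma\Big| .$$

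*Then, for all $\lambda>0$ and with $C$ depending only on $n$, $C_0$ and $b-a$,*

$$\eta\{g^*>\lambda\}\le C\rho\log(2/r)\,\|g\|_*^2\,\lambda^{-2}.$$

**PROOF.** Let $S=\{g^*>\lambda\}$. For $z\in S$ choose a closed interval $T_z\subset[a,\tau(z)]$ and a sign $\phi(z)$ with $\phi(z)\int_{T_z}g>\lambda$. The choice is measurable if we take the first suitable interval in a list of those with rational endpoints.

Let $f_t(x,v)$ be the density of the image of $\phi(z)1_{T_z}(t)\,\eta|_S$ under $(x(t,\cdot),v(t,\cdot))$. Then $|f_t|\le C_0$, $\|f_t\|_{L^2}^2\le C_0\eta(S)$, and

$$\lambda\eta(S)\le\iiint g\,f_t\,dt\,dx\,dv .$$

Let $k=k_0*k_0$, where $k_0\ne0$ is smooth, even, nonnegative and supported in $|x|\le\frac14$. Then $\hat k\ge0$ everywhere, and $\hat k>0$ on $|\xi|\le4$. With $(\xi,\zeta)$ dual to $(x,v)$, define

$$D(w)=\iiint r^2|\xi|^2\hat k(r\xi)\,e^{-w^2|\zeta|^2/2}\,|\hat f_t(\xi,\zeta)|^2\,d\xi\,d\zeta\,dt .$$

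Since $\int_0^1we^{-w^2|\zeta|^2/2}dw\ge c(1+|\zeta|^2)^{-1}$, Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\lambda\eta(S)\le C\|g\|_*\Big(\int_0^1wD(w)\,dw\Big)^{1/2}.$$

It suffices to show that $wD(w)\le C\rho\log(2/r)\eta(S)$ for $0<w\le1$. For $w\le\rho$ this follows from $D(w)\le C\eta(S)$. The remaining values follow by integrating the inequality

$$\frac d{dw}\big(wD(w)\big)\le C\frac\rho w\,\eta(S),\qquad \rho\le w\le1,\tag{4.1}$$

which we now prove.

Put $\mathbf b(V)=Ve^{-|V|^2/2}$ and $\Psi(X,V)=-\langle\nabla^2k(X)V,\mathbf b(V)\rangle$. The Fourier transform of $\Psi$ is a positive multiple of

$$\hat k(\xi)\big(|\xi|^2-\langle\xi,\zeta\rangle^2\big)e^{-|\zeta|^2/2}.$$

Differentiate $wD(w)$ and use $|\xi|^2(1-w^2|\zeta|^2)\le|\xi|^2-w^2\langle\xi,\zeta\rangle^2$. By Plancherel's theorem,

$$\frac d{dw}\big(wD(w)\big)\le \frac C{(rw)^n}\int_S\int_S\Big|\int_{T_z\cap T_{\tilde z}}\Psi(X,V)\,dt\Big|\,d\eta(z)\,d\eta(\tilde z),\tag{4.2}$$

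where $X=\Delta x/r$ and $V=\Delta v/w$.

Fix a pair with $T_z\cap T_{\tilde z}=[t_1,t_2]$, and put $\Phi(t)=1_{\{|X(t)|\le1\}}e^{-|V(t)|^2/4}$. On each component of $\{t\in[t_1,t_2]:|X|<1\}$, the oscillation of $V$ is at most $\rho/w\le1$. Replacing $\mathbf b(V)$ by its value $\mathbf b_0$ at one point of the component therefore changes $\Psi$ by at most $C(\rho/w)\Phi$. The resulting expression is

$$-\frac rw\,\frac d{dt}\langle\nabla k(X),\mathbf b_0\rangle .$$

Since $\nabla k(X)=0$ when $|X|=1$, boundary terms arise only at $t_1$ and $t_2$. Using $r\le\rho$, we obtain

$$\Big|\int_{t_1}^{t_2}\Psi\,dt\Big|\le C\frac\rho w\Big(\int_a^b\Phi\,dt+\sum_{t\in\partial T_z}\Phi(t)+\sum_{t\in\partial T_{\tilde z}}\Phi(t)\Big).$$

For fixed $z$ and $t$, assumption (1) gives $\int\Phi(t)\,d\eta(\tilde z)\le C(rw)^n$. In (4.2), integrate the first two terms first in $\tilde z$, and the third first in $z$. This gives (4.1). Q.E.D.

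## 5. Proof of Theorem 1

We modify the quadratic verification argument of [15, 6]. By the definition of $H$ and (H₁), for almost all $t$ and all $q$,

$$L(t,\hat x+y,\dot{\hat x}+\dot y)-L(t,\hat x,\dot{\hat x})\ge\frac d{dt}\langle\hat p,y\rangle+\langle q,\dot y\rangle-E(t,y,q).\tag{5.1}$$

Put $e=\min\{|\dot y|^2,|\dot y|\}$ and $u=\dot y/\max\{1,|\dot y|\}$. Then $|u|\le1$, $|u|^2\le e$ and $\langle u,\dot y\rangle=e$.

Take $q=-Qy+\varepsilon u$ and write $P=Q-M$. If $\varepsilon$ and $\|y\|$ are small, the remainder in (2.1) is at most $\frac\kappa8|y|^2+\varepsilon^2|u|^2$. Hence (2.3) gives

$$\begin{aligned}E(t,y,q)&\le R(t,y)+\tfrac12\dot P[y]-\tfrac{3\kappa}8|y|^2+C\varepsilon|y||u|+C\varepsilon^2|u|^2\\&\le R(t,y)+\tfrac12\dot P[y]-\tfrac\kappa4|y|^2+C'\varepsilon^2e ,\end{aligned}$$

with $C'$ independent of $\varepsilon$. Fix $\varepsilon>0$ so small that also $C'\varepsilon\le\frac12$. The left side of (5.1) is then at least

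$$\frac d{dt}\langle\hat p,y\rangle-\langle Qy,\dot y\rangle-\tfrac12\dot P[y]-R(t,y)+\tfrac\kappa4|y|^2+\tfrac\varepsilon2e .$$

This function is integrable, so $J(\hat x+y)$ is well defined in $(-\infty,+\infty]$. Integrate, using (2.2) and the identity

$$\int_a^b\big(2\langle Qy,\dot y\rangle+\dot P[y]\big)\,dt+\int_a^bdM[y]=\big[Q[y]\big]_a^b .$$

We obtain

$$J(\hat x+y)-J(\hat x)\ge\Big[\langle\hat p,y\rangle-\tfrac12Q[y]\Big]_a^b+\int_a^b\big(\tfrac\kappa4|y|^2+\tfrac\varepsilon2e\big)\,dt-o(\omega(y)).$$

If $\|y\|\le1$, then $|y||\dot y|\le|y|^2+e$. Together with $\|y\|^2\le(b-a)^{-1}\int|y|^2+2\int|y||\dot y|$, this gives $\omega(y)\le C\int(|y|^2+e)$. Inequality (2.4) follows. Q.E.D.

## 6. Proof of Theorem 2

The main task is to prove (2.2). We split $H$ into frequencies in $x$ and integrate each piece along translates of the extremal. Lemmas 2–4 control these integrals, and Lemma 5 passes from translates to arbitrary arcs.

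**Localization.** Property (2.2) is preserved when finitely many consecutive intervals are joined, after adding constants to the functions $M$. Every extremal can be cut, at finitely many rational times, into pieces contained in boxes $T\times B\times B'$. Here $B,B'$ are closed balls with rational centers and radii, and the box formed with the doubled balls lies in $\Omega$. There are countably many such boxes, and restrictions of incompressible families are incompressible.

We may therefore fix an incompressible family $\eta$ whose extremals take values in $B\times B'$ throughout $[a,b]$. Constants may depend on $H$, the box and $\eta$. We write $z=(x,p)$ for an extremal and $v=\dot x$.

Let $\pi$ be the projection onto $B$, and let $P(t,x,v)$ maximize $\langle p,v\rangle-H(t,\pi(x),p)$ over $p\in B'$. Since $H_p$ is strongly monotone in $p$ and Lipschitz in $x$, the map $P$ is Lipschitz in $(x,v)$, uniformly in $t$. Along our extremals $p=P(t,x,v)$. By Fubini's theorem, assumption (1) of Lemma 1 holds.

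Multiply $H$ by a smooth cutoff in $x$ that equals $1$ near $B$ and is supported inside the doubled ball. Call the product $G$. Let $G=\sum_{j\ge0}G_j$ be its Littlewood–Paley decomposition in $x$, and put $r_j=2^{-j}$. For $j\ge1$ the spectrum of $G_j$ lies in $\frac12\le r_j|\xi|\le2$. For $p\in B'$, (H₃) gives the standard bounds

$$|\nabla^kG_j|+|\nabla^k\partial_pG_j|\le C_kr_j^{1+\alpha-k},\qquad k\ge0.\tag{6.1}$$

Here and below $\nabla$ acts on the space variable. Define

$$A_j(s,t,y)=\int_s^tG_j(\sigma,x(\sigma)+y,p(\sigma))\,d\sigma ,$$

$$m_j(t_1,z)=\sup_{a\le s\le t\le t_1,\ |y|\le r_j}\Big(r_j^{-1}|\nabla A_j(s,t,0)|+|\nabla^2A_j(s,t,y)|\Big).$$

We shall often use the chain rule in the following form. If $f$ and $\nabla f$ are continuous, $F(t,y)=\int_s^tf(\sigma,y)\,d\sigma$, and $y$ is an arc, then

$$\int_s^tf(\sigma,y(\sigma))\,d\sigma=F(t,y(t))-\int_s^t\nabla F(\sigma,y(\sigma))\,\dot y(\sigma)\,d\sigma .\tag{6.2}$$

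**LEMMA 2.** *Let $j\ge1$ and $r=r_j$. Suppose that assumption* (2) *of Lemma 1 holds on a measurable set $Z$ of extremals, for some $\tau$ and some $\rho\ge r$. For an interval $T\subset[a,b]$ and $K\ge1$, let*

$$U(z)=\sup\Big\{\sum_{k=0}^2r^k|\nabla^kA_j(s,t,y)|:\ [s,t]\subset T\cap[a,\tau(z)],\ |y|\le Kr\Big\},$$

*with $\sup\emptyset=0$. Then*

$$\int_ZU^2\,d\eta\le Cj^2\rho\,r^{2+2\alpha}K^n|T| .$$

**PROOF.** Put $h=r^{1+\alpha}$. Fix $y$ and a multi-index $\nu$ with $|\nu|\le n+2$. Let $\chi(x,v)$ be smooth, compactly supported, and equal to $1$ on all values of $(x,\dot x)$ along our extremals. Set

$$F(t,x',x,v)=1_T(t)\,\chi(x,v)\,r^{|\nu|}(\partial_x^\nu G_j)\big(t,x'+y,P(t,x,v)\big).$$

By (6.1), $F$ is bounded by $Ch$ and is $Ch$-Lipschitz in $(x,v)$.

Let $\psi$ be a real even Schwartz function whose Fourier transform equals $1$ on $\frac12\le|\xi|\le2$ and vanishes outside $\frac14\le|\xi|\le4$. With $\psi_r=r^{-n}\psi(\cdot/r)$, put

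$$g(t,x,v)=\int\psi_r(x-x')F(t,x',x',v)\,dx' .$$

The spectrum of $G_j$ gives $F(t,x,x,v)=\int\psi_r(x-x')F(t,x',x,v)\,dx'$. Hence

$$|F(t,x,x,v)-g(t,x,v)|\le Crh\,1_T(t).$$

The function $g$ satisfies the conditions of Lemma 1, with $\|g\|_*^2\le Ch^2|T|$ and $g^*\le Ch|T|$. Integrate the bound of that lemma over $\rho h^2|T|\le\lambda^2\le Ch^2|T|^2$, and use the finiteness of $\eta$ for smaller $\lambda$. This gives $\int_Z(g^*)^2d\eta\le Cj^2\rho h^2|T|$. Since $r^2\le\rho$, it follows that

$$\int_Z\ \sup_{[s,t]\subset T\cap[a,\tau]}\big|r^{|\nu|}\partial_y^\nu A_j(s,t,y)\big|^2\,d\eta\le Cj^2\rho h^2|T|,$$

uniformly in $y$. Finally apply the scaled Sobolev inequality

$$\sup_{|y|\le Kr}|f|^2\le Cr^{-n}\sum_{|\nu|\le n}r^{2|\nu|}\int_{|y|\le2Kr}|\partial^\nu f|^2\,dy$$

to $f=r^k\nabla^kA_j(s,t,\cdot)$ for $k\le2$, and integrate in $z$. Q.E.D.

**LEMMA 3.** *Let two extremals satisfy $m_i(t_1,\cdot)\le\lambda_i$ for all $i\ge1$, and put*

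$$\Lambda_j=1+\sum_{i\ge1}\min\{1,2^{j-i}\}\lambda_i .$$

*If $|\Delta x|\le r_j$ on a closed interval $T\subset[a,t_1]$, then the oscillation of $\Delta v$ on $T$ is at most $C\Lambda_jr_j$.*

**PROOF.** Write $r=r_j$, and call the extremals $(x,p)$ and $(\tilde x,\tilde p)$. For $[s,t]\subset T$ put $\ell=r+\int_s^t|\Delta v|$. Since $P$ is Lipschitz, $\int_s^t|\Delta p|\le C\ell$. We have

$$\Delta p(t)-\Delta p(s)=-\sum_{i\ge0}\int_s^t\big(\nabla G_i(\sigma,\tilde x,\tilde p)-\nabla G_i(\sigma,x,p)\big)\,d\sigma .$$

A term with $i>j$ is at most $2r_i\lambda_i$ in norm. In the sum over $i\le j$, replacing $\tilde p$ by $p$ costs at most $C\ell$, because $\sum_{i\le j}\nabla\partial_pG_i$ is a mollification of the bounded function $G_{px}$. After this replacement the term $i=0$ is at most $Cr$. For $1\le i\le j$, formula (6.2) turns the $i$th term into

$$\nabla A_i(s,t,\Delta x(t))-\nabla A_i(s,t,0)-\int_s^t\nabla^2A_i(s,\sigma,\Delta x(\sigma))\,\Delta v(\sigma)\,d\sigma,$$

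whose norm is at most $\lambda_i\ell$. The same bounds hold on subintervals, so the oscillation of $\Delta p$ on $[s,t]$ is at most $C\Lambda_j\ell$.

Now $\Delta v=\Gamma\Delta p+O(r)$, where

$$\Gamma(t)=\int_0^1H_{pp}\big(t,x(t),p(t)+\theta\Delta p(t)\big)\,d\theta$$

is Lipschitz in $t$. Also $(t-s)|\Delta p(s)|\le\int_s^t|\Delta p|+C\Lambda_j\ell$. Therefore

$$|\Delta v(t)-\Delta v(s)|\le C_1\Lambda_j\Big(r+\int_s^t|\Delta v|\Big).\tag{6.3}$$

Let $\mu=\max_T|\Delta v|$ be attained at $t_0$. If $\mu\le12C_1\Lambda_jr$, we are done. Otherwise consider any subinterval of $T$ that contains $t_0$ and has length at most $5r/\mu$. On it (6.3) gives

$$|\Delta v-\Delta v(t_0)|\le6C_1\Lambda_jr<\mu/2 .$$

If the length were exactly $5r/\mu$, then $\Delta x$ would move by at least $5r/2$, which is impossible. Hence $|T|<5r/\mu$, and the last estimate holds on all of $T$. Q.E.D.

Lemma 2 bounds $m_j$ in terms of $\rho$, and Lemma 3 bounds $\rho$ in terms of all the $m_i$. A stopping time lets us combine them. Put $\vartheta=(2\alpha-1)/4>0$ and

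$$Z_\Lambda=\{z:\ m_j(b,z)\le\Lambda2^{-\vartheta j}\text{ for all }j\ge1\},\qquad\Lambda\ge1 .$$

**LEMMA 4.** *The complement of $Z_\Lambda$ has measure at most $C/\Lambda$.*

**PROOF.** For $\varepsilon>0$ let $\lambda_j=\Lambda2^{-\vartheta j}+\varepsilon2^{j/2}$, and define

$$\tau(z)=\max\{t\in[a,b]:\ m_j(t,z)\le\lambda_j\text{ for all }j\ge1\}.$$

Each $m_j$ is continuous, is nondecreasing in $t$, and vanishes at $t=a$. By (6.1), $m_j\le C2^{(1-\alpha)j}$, which is less than $\lambda_j$ for all large $j$. Thus if $\tau(z)<b$, then $m_j(\tau(z),z)=\lambda_j$ for some $j$.

The numbers in Lemma 3 satisfy $\Lambda_j\le C(\Lambda+\varepsilon2^{j/2})\le C2^{\vartheta j}\lambda_j$. We may therefore apply Lemma 2 with $\rho=C2^{\vartheta j}\lambda_jr_j$, $K=1$ and $T=[a,b]$. It gives

$$\int m_j(\tau(z),z)^2\,d\eta\le Cj^22^{\vartheta j}\lambda_jr_j^{2\alpha-1}=Cj^22^{-3\vartheta j}\lambda_j .$$

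By Chebyshev's inequality,

$$\eta\{\tau<b\}\le C\sum_j\frac{j^22^{-3\vartheta j}}{\lambda_j}\le\frac C\Lambda\sum_jj^22^{-2\vartheta j}.$$

The constants do not depend on $\varepsilon$. As $\varepsilon\downarrow0$, the sets $\{\tau=b\}$ decrease to $Z_\Lambda$. Q.E.D.

From now on write $m_j=m_j(b,z)$. By Lemma 4, $\sum m_j<\infty$ almost everywhere. Define

$$R_j(t,y)=G_j(t,x+y,p)-G_j(t,x,p)-\langle\nabla G_j(t,x,p),y\rangle,$$

where $x=x(t)$ and $p=p(t)$.

**LEMMA 5.** *For $\eta$-almost every $z$ there are numbers $c_j\ge0$, with $\sum_{j\ge1}c_j<\infty$, such that*

$$\Big|\int_s^tR_j(\sigma,y(\sigma))\,d\sigma\Big|\le c_j\,\omega(y)$$

*for all $j\ge1$, all $s\le t$ and all arcs $y$ with $\|y\|\le1$.*

**PROOF.** Put $r=r_j$ and $D=\omega(y)^{1/2}$. For an interval $T$ let $e_T=\int_T\min\{|\dot y|^2,|\dot y|\}$. Then

$$\int_T|\dot y|\le(|T|e_T)^{1/2}+e_T .\tag{6.4}$$

In particular $\int_a^b|\dot y|\le C(D+D^2)$ and $\|y\|\int_a^b|\dot y|\le CD^2$.

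Suppose first that $D\le r$. For $|y|\le r$, the primitive $F$ of $R_j$ in (6.2) satisfies $|F|\le m_j|y|^2$ and $|\nabla F|\le m_j|y|$. Thus the integral is at most $Cm_jD^2$ in absolute value.

Suppose now that $D>r$, and choose $K\in\{2,4,8,\dots\}$ with $Kr/2<D\le Kr$. By (6.2), the linear term of $R_j$ contributes at most $Crm_j(D+D^2)\le Cm_jD^2$. For the other two terms we construct $X_{j,K}(z)$ such that

$$\Big|\int_s^tG_j(\sigma,x+y,p)\,d\sigma\Big|\le CX_{j,K}\quad\text{for every arc $y$ with }\omega(y)^{1/2}\le Kr.\tag{6.5}$$

This includes the arc $y=0$.

If $K^{n+1}r>1$, take $X_{j,K}=r^{1+\alpha}$ and use (6.1).

If $K^{n+1}r\le1$, divide $[a,b]$ into $K$ equal intervals $T_k$. Let $U_k$ be the quantity of Lemma 2 for $T_k$, $K$ and $\tau=b$, and take

$$X_{j,K}=\Big(K\sum_kU_k^2\Big)^{1/2}.$$

Apply (6.2) on each $T_k\cap[s,t]$, then (6.4) and the Cauchy–Schwarz inequality. The left side of (6.5) is at most

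$$\sum_kU_k\Big(1+\frac1r\int_{T_k}|\dot y|\Big)\le C\Big(\sum_kU_k^2\Big)^{1/2}\Big(K^{1/2}+K^{-1/2}\frac Dr+\frac{D^2}r\Big).$$

Since $D/r\le K$ and $D^2/r\le K^2r\le1$, this proves (6.5).

The asserted inequality therefore holds, for all arcs at once, with

$$c_j=C\Big(m_j+\sum_K\frac{X_{j,K}}{(Kr_j)^2}\Big).$$

It remains to prove summability. On $Z_\Lambda$, Lemma 3 allows us to use Lemma 2 with $\tau=b$ and $\rho=C\Lambda r$. Hence

$$\int_{Z_\Lambda}X_{j,K}\,d\eta\le C_\Lambda\,j\,r^{1+\alpha}\min\{1,(K^{n+1}r)^{1/2}\}.$$

On $K\ge1$, the function $K^{-2}\min\{1,(K^{n+1}r)^{1/2}\}$ attains its maximum at $K=1$ or at $K=r^{-1/(n+1)}$. That maximum is

$$\max\{r^{1/2},r^{2/(n+1)}\}=r^{1-\alpha_n}.$$

At most $j$ of the dyadic values of $K$ lie below $r^{-1/(n+1)}$, and beyond that point the function decreases geometrically along them. Thus

$$\int_{Z_\Lambda}\sum_K\frac{X_{j,K}}{(Kr_j)^2}\,d\eta\le C_\Lambda\,j^2\,2^{-j(\alpha-\alpha_n)} .$$

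This is summable in $j$ because $\alpha>\alpha_n$. So $\sum c_j<\infty$ almost everywhere on each $Z_\Lambda$, and Lemma 4 completes the proof. Q.E.D.

**Proof of (A).** Take an extremal for which Lemma 5 holds and $\sum m_j<\infty$. Put $M_j(t)=\nabla^2A_j(a,t,0)$. Since $\|M_j\|\le m_j$, the series $M=\sum_{j\ge0}M_j$ converges uniformly. Moreover $|\int_s^tdM_j[y]|\le Cm_j\omega(y)$ when $\|y\|\le1$.

For small $|y|$ we have $R(t,y)=E(t,y,0)=\sum_jR_j(t,y)$. Use Taylor's formula for $j\le j_0$ and Lemma 5 for $j>j_0$. The left side of (2.2) is then at most

$$C_{j_0}\|y\|^3+C\sum_{j>j_0}(c_j+m_j)\,\omega(y).$$

Choosing first $j_0$ large and then $\|y\|$ small proves (2.2).

We now return to the original interval. Since $H_p$ is continuously differentiable in $(x,p)$,

$$E(t,y,q)=R(t,y)+\langle\beta y,q\rangle+\tfrac12\gamma[q]+o(|y|^2+|q|^2)\tag{6.6}$$

uniformly in $t$. This gives (2.1).

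Let $(t,x,p)\in\Omega$, and let $v_k$ be a maximizing sequence in the definition of $H(t,x,p)$. Then

$$H(t,x,p+q)\ge H(t,x,p)+\langle q,v_k\rangle-\varepsilon_k\quad\text{for all }q,$$

with $\varepsilon_k\to0$. Differentiability of $H$ forces $v_k\to H_p$. Lower semicontinuity of $L$ now gives

$$L(t,x,H_p)=\langle p,H_p\rangle-H\quad\text{on }\Omega .\tag{6.7}$$

In particular (H₁) holds.

**Proof of (B), (C) and (D).** Let $y$ be $C^1$ with $y(a)=y(b)=0$. For small $\varepsilon$, the inverse function theorem gives a solution $q_\varepsilon(t)$ of

$$H_p(t,\hat x+\varepsilon y,\hat p+q_\varepsilon)=\dot{\hat x}+\varepsilon\dot y,$$

with $q_\varepsilon=\varepsilon\gamma^{-1}(\dot y-\beta y)+o(\varepsilon)$ uniformly in $t$. By (6.7), equality holds in (5.1) for the pair $(\varepsilon y,q_\varepsilon)$. Hence (6.6) and (2.2) yield

$$J(\hat x+\varepsilon y)-J(\hat x)=\tfrac12\varepsilon^2J_2(y)+o(\varepsilon^2).\tag{6.8}$$

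If (iii) holds, then (6.8) and density give $J_2(y)\ge2c\int|\dot y|^2$ on $W_0^{1,2}$. By Proposition 1, this implies (ii), and (ii) implies (i). Theorem 1 shows that (i) implies (iii). This proves (B).

Assertion (C) follows from Proposition 1, density and (6.8).

Finally, the equation $\mathcal R(Q)=I$ with $Q(s)=M(s)$ is solvable on every interval $[s,t]$ shorter than a fixed positive length. Hypothesis (H₂) passes to subintervals, as one sees by extending $y$ by constants. Theorem 1 gives (D). Q.E.D.

## 7. Application to geodesics

**COROLLARY.** *Let $g$ be a Riemannian metric of class $C^{1,\alpha}$ on an open subset of $\mathbf R^n$, with $\alpha>\alpha_n$. Along almost every geodesic, each sufficiently short subarc is the unique shortest curve between its endpoints, up to parametrization. For $n\le3$ this applies to every $\alpha>\frac12$.*

**PROOF.** The Lagrangian $L=\frac12g(x)[v]$, set equal to $+\infty$ outside the open set, satisfies (H₃). Geodesics have constant speed. By Theorem 2(D), almost every geodesic is covered by finitely many overlapping arcs, each a strict minimum of the energy in some tube.

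A sufficiently short subarc lies within one of these arcs, and any curve of no greater length with the same endpoints stays in the corresponding tube. Parametrized at constant speed, that curve has no greater energy. Splicing it into the longer arc shows that it coincides with the subarc. Q.E.D.

The example of [9] shows that "almost every" cannot be replaced by "every".

## 8. Examples

The first example applies Theorem 1 to individual extremals of a Hamiltonian that is merely $C^1$. The second proves Theorem 3.

**EXAMPLE 1.** Let $L=\frac12|v|^2-V$, where

$$V(t,x)=\sum_{i=1}^mf_i(\langle k_i,x\rangle-\nu_it),\qquad f_i\in C^1(\mathbf R).$$

Take any extremal along which the phases $s_i(t)=\langle k_i,\hat x(t)\rangle-\nu_it$ have nonvanishing derivatives. The $s_i$ are $C^2$. For $A(t,y)=\int_a^tV(\sigma,\hat x+y)\,d\sigma$, integration by parts gives

$$\nabla A(t,y)=\sum_ik_i\left(\Big[\frac{f_i(s_i+\langle k_i,y\rangle)}{\dot s_i}\Big]_a^t+\int_a^tf_i(s_i+\langle k_i,y\rangle)\frac{\ddot s_i}{\dot s_i^2}\,d\sigma\right).$$

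Thus $\nabla^2A$ exists and is continuous. Put $M(t)=\nabla^2A(t,0)$ and $R(t,y)=E(t,y,0)$. The primitive $F(t,y)=\int_a^tR(\sigma,y)\,d\sigma$ satisfies $F=\frac12M[y]+o(|y|^2)$ and $\nabla F=My+o(|y|)$, uniformly in $t$. So (6.2) gives (2.2).

Since $E=R+\frac12|q|^2$, the extremal is a strict strong local minimum whenever

$$\frac d{dt}(Q-M)-Q^2\ge\kappa I$$

has a symmetric solution with $Q-M$ Lipschitz and $\kappa>0$. This is always so on short intervals, even if every $f_i'$ is nowhere differentiable.

**EXAMPLE 2 (proof of Theorem 3).** It suffices to treat $n=1$, since in higher dimensions $V$ may depend on $t$ and $x_1$ alone.

Choose a real $\chi\in C_c^\infty(0,1)$ such that $\hat\chi(v)=\int\chi(s)e^{ivs}ds$ has no real zero. To obtain one, multiply any nonzero real test function by $e^{cs}$ for suitable $c$; this works because its transform is entire and has only countably many zeros. For $m\ge1$, $r=2^{-m}$ and phases $\phi_{m,k}$, put

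$$W_m(t,x)=r^{3/2}\sum_{k=0}^{2^m-1}\chi(t/r-k)\cos(x/r+\phi_{m,k}).$$

The derivatives of $W_m$ of order $l$ are $O(r^{3/2-l})$. Hence any sum $V$ of functions $W_m$ with distinct indices converges in $C^1$, has $\frac12$-Hölder first derivatives, and satisfies $\|V\|_{C^1}\le C_0$ with one constant $C_0$.

Let $T\subset[0,1]$ be a closed dyadic interval and $N$ a positive integer. Consider the extremals on $T$ that minimize $\int_TL$ among all arcs with the same endpoints. Let $S(V,T,N)$ be the set of their initial values $(x,\dot x)$ that lie in $[-N,N]^2$.

Since $|\ddot x|\le C_0$, the Arzelà–Ascoli theorem shows that this set is compact and upper semicontinuous in $V$ for the $C^1$ norm. By outer regularity of Lebesgue measure, the condition

$$|S(V,T,N)|<\varepsilon\tag{8.1}$$

is therefore open in that norm.

*Claim.* Let $V_0$ be a finite sum of functions $W_m$, and let $T,N,\varepsilon$ be given. For every sufficiently large $m_0$, there are $m_1$ and phases such that $V=V_0+\sum_{m_0<m\le m_1}W_m$ satisfies (8.1).

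To prove the claim, divide $T$ into $l$ equal dyadic intervals $T_i$, where $l$ will depend only on $N$ and $\varepsilon$. Let $m_0$ exceed the indices in $V_0$ and satisfy $2^{-m_0}\le|T_i|$. On $T_i$ put $\theta_i(t)=\sin(\pi(t-\min T_i)/|T_i|)$. Take the new phases independent and uniformly distributed on $[0,2\pi]$.

Fix an initial value in $[-N,N]^2$. As $V$ is smooth, this value determines an extremal $x$ on $T$. If $x$ minimizes, its second variation is nonnegative, so

$$\int_{T_i}V_{xx}(t,x(t))\,\theta_i^2\,dt\le\int_{T_i}\dot\theta_i^2\,dt,\qquad i=1,\dots,l.\tag{8.2}$$

Consider an interval $[t_0,t_0+r]\subset T_i$, where $r=2^{-m}$, $m_0<m\le m_1$ and $t_0=kr$. On it $x(t_0+rs)=x(t_0)+rs\dot x(t_0)+O(r^2)$. The contribution of $W_m$ on this interval to the left side of (8.2) is therefore $d_{m,k}+O(r^{3/2})$, where

$$d_{m,k}=-r^{1/2}\theta_i(t_0)^2\,\mathrm{Re}\Big(e^{\sqrt{-1}\,(\phi_{m,k}+x(t_0)/r)}\,\hat\chi(\dot x(t_0))\Big).$$

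The errors add up to $O(\sum_m2^{-m/2})$. Let $Y_i$ be the sum of the $d_{m,k}$ belonging to $T_i$. Then (8.2) implies $Y_i\le C_1$ for all $i$, with $C_1$ independent of $m_1$, the phases and the initial value.

Order the phases by their times $t_0$, breaking ties arbitrarily. The pair $(x(t_0),\dot x(t_0))$ depends only on earlier phases, and $|\dot x|\le N+C_0$. So the $d_{m,k}$ are martingale differences. They are bounded by $Cr^{1/2}\theta_i(t_0)^2$ and have conditional variance at least $cr\theta_i(t_0)^4$, where $c,C>0$ depend only on $N$.

Put $\Sigma^2=\sum r\theta_i(t_0)^4$, summed over the terms of $Y_i$. This number is the same for all $i$ and tends to infinity with $m_1$. Conditionally on the phases preceding $T_i$,

$$\mathbf EY_i=0,\qquad \mathbf EY_i^2\ge c\Sigma^2,\qquad \mathbf EY_i^4\le C\Sigma^4,$$

the last by Burkholder's inequality. Hölder's inequality gives $\mathbf E\max\{Y_i,0\}=\frac12\mathbf E|Y_i|\ge c\Sigma$. By the Paley–Zygmund inequality, the conditional probability that $Y_i>c_1\Sigma$ is at least $c_1$, where $c_1>0$ depends only on $N$.

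Choose $l$ with $4N^2(1-c_1)^l<\varepsilon$, then $m_0$ as above, and then $m_1$ with $c_1\Sigma>C_1$. For each initial value, the extremal minimizes with probability at most $(1-c_1)^l$. By Fubini's theorem some choice of phases satisfies (8.1). This proves the claim.

Enumerate the triples $(T,N,\varepsilon)$ with $1/\varepsilon$ a positive integer, and apply the claim to them in turn. The terms with $m>m_0$ have total $C^1$ norm $O(2^{-m_0/2})$. At each step we can therefore take $m_0$ so large that the open conditions (8.1) already obtained survive all later additions. The resulting $V$ satisfies $|S(V,T,N)|=0$ for all $T$ and $N$.

Suppose finally that an extremal $x$ for this $V$ is a weak local minimum on some interval. Let $T$ be a short dyadic subinterval. By the direct method there is a global minimizer on $T$ with the same endpoints as $x$, and it satisfies the Euler equation. Its difference from $x$ vanishes at both ends of $T$ and has second derivative bounded by $2C_0$. The derivative of the difference is thus bounded by $2C_0|T|$.

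If $T$ is short enough, weak minimality now shows that $x$ itself minimizes on $T$. Hence $(x,\dot x)(\min T)\in S(V,T,N)$ for some $N$. These countably many events are null for every incompressible family. Q.E.D.

## References

1. A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434.
2. A. A. Agrachev, G. Stefani and P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim. **41** (2002), 991–1014.
3. L. Ambrosio, *Transport equation and Cauchy problem for BV vector fields*, Invent. Math. **158** (2004), 227–260.
4. R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl. **126** (2016), 2323–2366.
5. N. Champagnat and P.-E. Jabin, *Well-posedness in any dimension for Hamiltonian flows with non BV force terms*, Comm. Partial Differential Equations **35** (2010), 786–816.
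6. F. H. Clarke and V. Zeidan, *Sufficiency and the Jacobi condition in the calculus of variations*, Canad. J. Math. **38** (1986), 1199–1209.
7. M. Colombo, E. Hess-Childs and K. Rowan, *Effective Lagrangian regularity and the uniqueness threshold for random Hölder velocity fields*, arXiv:2608.05931.
8. F. Golse, P.-L. Lions, B. Perthame and R. Sentis, *Regularity of the moments of the solution of a transport equation*, J. Funct. Anal. **76** (1988), 110–125.
9. P. Hartman and A. Wintner, *On the problems of geodesics in the small*, Amer. J. Math. **73** (1951), 132–148.
10. J.-B. Hiriart-Urruty, J.-J. Strodiot and V. H. Nguyen, *Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data*, Appl. Math. Optim. **11** (1984), 43–56.
11. P.-E. Jabin, H.-Y. Lin and E. Tadmor, *Commutator method for averaging lemmas*, arXiv:2003.05047.
12. C. Sämann and R. Steinbauer, *On geodesics in low regularity*, arXiv:1710.10887.
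13. A. M. Savchuk and A. A. Shkalikov, *Sturm–Liouville operators with singular potentials*, Math. Notes **66** (1999), 741–753.
14. V. Zeidan, *Sufficient conditions for the generalized problem of Bolza*, Trans. Amer. Math. Soc. **275** (1983), 561–586.
15. V. Zeidan, *A modified Hamilton–Jacobi approach in the generalized problem of Bolza*, Appl. Math. Optim. **11** (1984), 97–109.
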